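\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\mse}{\mathsf{MSE}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calB}{\mathcal{B}}

\title{A Short Proof of the Mean Squared Error Bound\\ for Thurstone Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximum likelihood estimation of the strength parameters of a Thurstone choice model from top-1 lists. The main theorem of Vojnovi\'c and Yun (2017) bounds the mean squared error of this estimator in terms of the algebraic connectivity of an expected weighted-adjacency matrix. Its proof combines a vector Azuma--Hoeffding inequality, a matrix Chernoff inequality, and explicit formulas for the second derivatives of the choice probabilities.

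We give a short, self-contained proof of this theorem, with the same constant, that uses none of these tools. We bound two scalar moments of the likelihood ratio at a fixed parameter. We then pass to the maximizer by a change of variables and the Cauchy--Schwarz inequality.

The same argument removes the logarithmic factor from the bound and the condition on the number of observations.
\end{abstract}

\section{Introduction}

We consider the problem of estimating the strengths of $n$ items from $m$ observations, each of which records a set of items and the one item chosen from it. In a Thurstone choice model, every item in the set has a performance equal to its strength plus independent noise, and the item that performs best is chosen.

\citet[Theorem~10]{VY17} bounded the mean squared error of the maximum likelihood estimator for a general class of such models, allowing comparison sets that are random and of different cardinalities. They bound the error by the norm of the gradient of the log-likelihood divided by its curvature. In this generality the curvature is random, because it depends on both the sets and the choices. Their proof therefore needs one concentration inequality for vectors and another for matrices. To apply the latter, they compute the entries of the Hessian of a single observation and bound its spectral norm.

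In this paper, we show that neither random object needs to be controlled. Our contributions are the following.

We prove their theorem (Theorem~\ref{thm:vy} below) from three short lemmas. Two of them bound a moment of the likelihood ratio at a fixed parameter, and each reduces to an inequality for one observation. The third is a general fact about random concave functions. No outside result is used beyond calculus, elementary linear algebra, and the inequalities of Jensen and Cauchy--Schwarz.

We obtain a stronger statement along the way (Theorem~\ref{thm:main}). It holds for any number of observations, has an exponential tail, and contains no factor $\log(n)$. It depends on the inverse of the algebraic connectivity in place of its inverse square.

\subsection{Related Work}

The model goes back to \citet{T27}, and includes the models of \citet{BT52} and \citet{L59}. The closest work to ours is \citet{VY17}, with its preliminary version \citep{VY16}. We take from it the model, the conditions and the weight function. Its proof follows the scheme that \citet{HOX14} used for the Plackett--Luce model, and rests on inequalities of \citet{H03} and \citet{Tr15}. We know of no other proof of the theorem.

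Bounds without a logarithmic factor are known in more restricted settings. \citet{S16} obtained them, using the Laplacian seminorm, for a fixed schedule of equally sized sets under a deterministic lower bound on the Hessian. \citet{SRU20} obtained them for the Luce model with sets of different sizes. For the Plackett--Luce model, they add a separate lower bound on the spectrum of a random Laplacian. Recent work on the Bradley--Terry model treats entrywise errors on general graphs \citep{HLX26,YM26}; see \citet{F26} for a survey.

The ingredients of our proof have precedents. Controlling an estimator through the expected square root of the likelihood ratio is the method of \citet{IH81}, developed further by \citet{GS09}. Using concavity to move a distant maximizer onto a sphere is standard \citep{HP93}. Shrinking a convex set towards a good point, at a cost of $\epsilon^d$ in volume, is the device used by \citet{BK99} for universal portfolios and by \citet{HAK07} for exp-concave losses. Comparing two integrals of powers of the likelihood ratio is familiar from the study of fractional posteriors \citep{BPY19}. Our contribution is to combine these ideas in Lemma~\ref{lem:key}, which we have not seen in this form, and to verify its hypotheses for Thurstone choice models.

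\subsection{Organization of the Paper}

Section~\ref{sec:defs} sets up the model and states the key lemma. Section~\ref{sec:mle} states and proves the error bounds. Section~\ref{sec:disc} compares them with the earlier results, and Section~\ref{sec:conc} concludes. The key lemma is proved in the Appendix.

\section{Problem Formulation and Notation}
\label{sec:defs}

Let $N=\{1,\ldots,n\}$ with $n\ge 2$, and let $F$ be a noise distribution with density $f$. Given strengths $\theta\in\reals^n$, item $y$ is chosen from a set $S\subseteq N$ of cardinality $k$ with probability
\[
p_{y,S}(\theta)=p_k\big((\theta_y-\theta_j)_{j\in S\setminus\{y\}}\big),
\quad\hbox{where}\quad
p_k(x)=\int_{\reals}\prod_{v=1}^{k-1}F(x_v+z)\,f(z)\,dz .
\]
The function $p_k$ is symmetric in its arguments, and the choice probabilities have three basic properties:
\begin{itemize}
\item[(i)] $\sum_{y\in S}p_{y,S}(\theta)=1$ and $p_{y,S}(0)=1/k$;
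\item[(ii)] $p_{y,S}(\theta)$ depends only on differences of the coordinates of $\theta$ in $S$;
\item[(iii)] $p_{y,S}(\theta)$ is nonincreasing in $\theta_j$ for $j\ne y$.
\end{itemize}

The true parameter $\theta^\star$ lies in $\Theta=\{\theta\in[-b,b]^n:\sum_i\theta_i=0\}$, where $b>0$. The observations $(S_1,y_1),\ldots,(S_m,y_m)$ are independent. Each $S_t$ has an arbitrary distribution over sets whose cardinality belongs to a given $K\subseteq\{2,\ldots,n\}$. In particular, the sets may be fixed in advance. Given $S_t$, the choice $y_t$ equals $y$ with probability $p_{y,S_t}(\theta^\star)$. The log-likelihood and the error are
\[
\ell(\theta)=\sum_{t=1}^m\log p_{y_t,S_t}(\theta)
\quad\hbox{and}\quad
\mse(\widehat\theta,\theta^\star)=\frac1n\|\widehat\theta-\theta^\star\|_2^2,
\]
where $\widehat\theta$ is any maximizer of $\ell$ over $\Theta$.

\subsection{Weights and Laplacian Matrices}

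Following \citet{VY17}, define
\[
w^\star(k)=\left(k\,\frac{\partial p_k(0)}{\partial x_1}\right)^2
\quad\hbox{and}\quad
\frac{1}{\gamma_{F,k}}=k(k-1)\,w^\star(k).
\]
For a set $S$ of cardinality $k$, let $\Pi_S$ be the orthogonal projection of $\reals^n$ onto the vectors that vanish outside $S$ and sum to zero. Then $L_S=k\Pi_S$ is the Laplacian of the complete graph on $S$. The Laplacian of the expected weighted-adjacency matrix, written $L_{\overline{\mathbf{M}}_{w^\star}}$ in their paper, is
\[
L=\frac nm\sum_{t=1}^m\E\big[w^\star(|S_t|)\,L_{S_t}\big].
\]
Its second smallest eigenvalue $\lambda_2(L)$ is the algebraic connectivity. We measure errors with the seminorms given by
\begin{equation}
\|x\|_S^2=w^\star(|S|)\,x^\top L_S\,x
\quad\hbox{and}\quad
\|x\|^2=\sum_{t=1}^m\E\big[\|x\|_{S_t}^2\big]=\frac mn\,x^\top Lx .
\label{eq:norms}
\end{equation}

\subsection{A Key Lemma}

The following lemma turns bounds at each fixed point into a bound for the maximizer. We state it on a finite probability space, since there are only finitely many possible data sets.

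\begin{lemma}
\label{lem:key}
Let $\calX$ be a compact convex set of dimension at most $d$ that contains $0$, and let $\|\cdot\|$ be a seminorm. Let $g$ be a random continuous concave function on $\calX$ with $g(0)=0$. Suppose that, for some $\alpha,\beta>0$ and every $x\in\calX$,
\[
\E\big[e^{g(x)/2}\big]\le e^{-\alpha\|x\|^2}
\quad\hbox{and}\quad
\E\big[e^{-g(x)}\big]\le e^{\beta\|x\|^2}.
\]
Then, for every $r>0$,
\[
\Pr\big[\,g(x)\ge0\hbox{ for some }x\in\calX\hbox{ with }\|x\|\ge r\,\big]
\le\left(8+\frac\beta\alpha\right)^{d/2}e^{-\alpha r^2/4}.
\]
\end{lemma}

The idea is that a concave function cannot be large at just one distant point. By the second hypothesis, $g$ is not very negative on average over a ball around $0$. If $g$ is nonnegative at a distant point, concavity carries this over to a small copy of the ball near that point. The first hypothesis makes this unlikely. The proof is in Appendix~\ref{sec:proof-key}.

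\section{Maximum Likelihood Estimation}
\label{sec:mle}

Write $H_{y,S}(\theta)=\nabla^2(-\log p_{y,S}(\theta))$. We assume the three conditions of \citet{VY17}, which presuppose that the choice probabilities are twice differentiable on $[-b,b]^n$. There are constants $A,B,C>0$ such that, whenever $|S|\in K$, $y\in S$ and $\theta\in[-b,b]^n$:
\begin{itemize}
\item[\bf A1] $[H_{y,S}(\theta)]_{ij}\le A\,[H_{y,S}(0)]_{ij}\le0$ for all distinct $i,j\in S$, and the expectation of $[H_{y,S}(0)]_{ij}$ over the choice $y$ is strictly negative;
\item[\bf A2] $\|\nabla p_{y,S}(\theta)\|_2\le B\,\|\nabla p_{y,S}(0)\|_2$;
\item[\bf A3] $p_{y,S}(\theta)\ge C\,p_{y,S}(0)$.
\end{itemize}
Throughout, $D=B/(AC)$. The result to be proved is the following.

\begin{theorem}[\citealp{VY17}, Theorem 10]
\label{thm:vy}
Let {\bf A1}--{\bf A3} hold, and let $\sigma_{F,K}\ge1/\gamma_{F,k}$ for all $k\in K$. If $\lambda_2(L)\ge32(\sigma_{F,K}/C)\,n\log(n)/m$, then with probability at least $1-3/n$,
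\begin{equation}
\mse(\widehat\theta,\theta^\star)\le32D^2\sigma_{F,K}\,\frac{n(\log(n)+2)}{\lambda_2(L)^2\,m}.
\label{eq:vy}
\end{equation}
\end{theorem}

We deduce it from a sharper bound, which is what the argument gives directly.

\begin{theorem}
\label{thm:main}
Let {\bf A1}--{\bf A3} hold, and let $\lambda_2(L)>0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\mse(\widehat\theta,\theta^\star)\le\frac{32}{AC}\,\frac{(n-1)(2+\log(D))+\log(1/\delta)}{\lambda_2(L)\,m}.
\label{eq:main}
\end{equation}
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:main}}
We first record three facts about a fixed set $S$ of cardinality $k\in K$. When $S$ is fixed, we omit it from $p_{y,S}$ and $H_{y,S}$, and write $w=w^\star(k)$. Let $e_y$ be the $y$-th unit vector. By the chain rule and the symmetry of $p_k$,
\begin{equation}
\nabla p_y(0)=\frac{\partial p_k(0)}{\partial x_1}\sum_{j\in S\setminus\{y\}}(e_y-e_j)=\sqrt w\,\Pi_Se_y .
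\label{eq:grad}
\end{equation}
Next, $H_y=p_y^{-2}\nabla p_y\nabla p_y^\top-p_y^{-1}\nabla^2p_y$, while $p_y(0)=1/k$ and $\sum_y\nabla^2p_y=0$ by (i). This gives the usual identity for the Fisher information:
\begin{equation}
\frac1k\sum_{y\in S}H_y(0)=k\sum_{y\in S}\nabla p_y(0)\nabla p_y(0)^\top=kw\,\Pi_S=wL_S .
\label{eq:fisher}
\end{equation}
Finally, by (ii), the symmetric matrix $H_y$ vanishes outside $S\times S$ and has zero row sums. Hence $x^\top H_yx=-\sum_{i<j}[H_y]_{ij}(x_i-x_j)^2$, and {\bf A1} gives
\begin{equation}
x^\top H_y(\theta)x\ge A\,x^\top H_y(0)x\ge0,\quad\hbox{for all }\theta\in\Theta\hbox{ and }x\in\reals^n .
\label{eq:convex}
\end{equation}
Note that $w>0$ by \eqref{eq:fisher} and {\bf A1}. Putting $\theta=0$ in the conditions then shows that $A\le1$, $B\ge1$ and $C\le1$. In particular, $1\le1/(AC)\le D$.

Let $\calX=\Theta-\theta^\star$ and $g(x)=\ell(\theta^\star+x)-\ell(\theta^\star)$. By \eqref{eq:convex}, $g$ is concave. The next two lemmas verify the hypotheses of Lemma~\ref{lem:key} for the seminorm in \eqref{eq:norms}. In both proofs, $\theta=\theta^\star+x$.

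\begin{lemma}
\label{lem:hellinger}
For every $x\in\calX$, we have $\E[e^{g(x)/2}]\le\exp\big(-\frac{AC}{8}\|x\|^2\big)$.
\end{lemma}

\begin{proof}
Fix $S$, and let $h_y=x^\top H_y(0)x\ge0$. By \eqref{eq:convex}, the function $s\mapsto-\log p_y(\theta^\star+sx)-Ah_ys^2/2$ is convex on $[0,1]$. Comparing its values at $0$, $1/2$ and $1$, we get
\[
p_y(\theta^\star+x/2)\ \ge\ \sqrt{p_y(\theta)p_y(\theta^\star)}\;e^{Ah_y/8}
\ \ge\ \sqrt{p_y(\theta)p_y(\theta^\star)}+\frac{AC}{8k}\,h_y ,
\]
where the second step uses $e^u\ge1+u$ and {\bf A3}. Now sum over $y\in S$. The left side sums to $1$, so \eqref{eq:fisher} gives
\[
\sum_{y\in S}p_y(\theta^\star)\sqrt{\frac{p_y(\theta)}{p_y(\theta^\star)}}\le1-\frac{AC}{8}\|x\|_S^2 .
\]
Average over $S=S_t$, multiply over the independent observations, and use $1-u\le e^{-u}$.
\end{proof}

\begin{lemma}
\label{lem:chi}
For every $x\in\calX$, we have $\E[e^{-g(x)}]\le\exp\big(\frac{4B^2}{C}\|x\|^2\big)$.
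\end{lemma}

\begin{proof}
Fix $S$, and let $J$ be the Jacobian of $p=(p_y)_{y\in S}$ at any point of $\Theta$. Its rows and columns sum to zero, by (ii) and (i). Its off-diagonal entries are nonpositive, by (iii). Its diagonal entries are at most $B\sqrt w$, by {\bf A2} and \eqref{eq:grad}. So the absolute values in any row or column sum to at most $2B\sqrt w$, and by Cauchy--Schwarz, for every vector $v$,
\[
\|Jv\|_2^2\le\sum_y\Big(\sum_j|J_{yj}|\Big)\Big(\sum_j|J_{yj}|\,v_j^2\Big)\le4B^2w\,\|v\|_2^2 .
\]
Since $Jx=J\Pi_Sx$ by (ii), the mean value inequality gives
\[
\|p(\theta)-p(\theta^\star)\|_2^2\le4B^2w\,\|\Pi_Sx\|_2^2=\frac{4B^2}{k}\|x\|_S^2 .
\]
As $p_y(\theta)\ge C/k$ by {\bf A3}, it follows that
\[
\sum_{y\in S}p_y(\theta^\star)\,\frac{p_y(\theta^\star)}{p_y(\theta)}
=1+\sum_{y\in S}\frac{(p_y(\theta^\star)-p_y(\theta))^2}{p_y(\theta)}
\le1+\frac{4B^2}{C}\|x\|_S^2 .
\]
Average over $S=S_t$, multiply over the observations, and use $1+u\le e^u$.
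\end{proof}

We apply Lemma~\ref{lem:key} with $d=n-1$, $\alpha=AC/8$ and $\beta=4B^2/C$. Here $8+\beta/\alpha=8+32AD^2\le40D^2\le(e^2D)^2$. Since $g(\widehat\theta-\theta^\star)\ge0$, we obtain
\[
\Pr\big[\|\widehat\theta-\theta^\star\|\ge r\big]\le(e^2D)^{n-1}e^{-ACr^2/32}.
\]
The vector $\widehat\theta-\theta^\star$ sums to zero, so $\|\widehat\theta-\theta^\star\|^2\ge m\,\lambda_2(L)\,\mse(\widehat\theta,\theta^\star)$ by \eqref{eq:norms}. Choosing $r$ to make the probability bound equal to $\delta$ gives \eqref{eq:main}. \qed

\paragraph{Proof of Theorem~\ref{thm:vy}}
The hypothesis implies $\lambda_2(L)>0$. Take $\delta=1/n$ in \eqref{eq:main}. Since $0\le\log(D)\le D-1$, the numerator there is at most $D(n-1)(\log(n)+2)$. We also have $1/(AC)\le D$ and
\begin{equation}
(n-1)\,\lambda_2(L)\le\mathrm{trace}(L)=\frac nm\sum_{t=1}^m\E\left[\frac1{\gamma_{F,|S_t|}}\right]\le n\,\sigma_{F,K}.
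\label{eq:trace}
\end{equation}
Substituting these three bounds into \eqref{eq:main} gives \eqref{eq:vy}, with probability at least $1-1/n$. \qed

\section{Discussion of Results}
\label{sec:disc}

In this section, we compare the bounds above with those of \citet{VY17}.

First, the lower bound on $\lambda_2(L)$ in Theorem~\ref{thm:vy} was used only to know that $\lambda_2(L)>0$. In the original proof it ensures that the observed Hessian has a spectral gap. Here the Hessian enters only through its average \eqref{eq:fisher} over the possible choices from one set, and that average is an exact identity.

Second, the original proof uses the inequality $\|\nabla\log p_{y,S}(\theta^\star)\|_2\le B\|\nabla\log p_{y,S}(0)\|_2$. Conditions {\bf A2} and {\bf A3}, as stated, give this with $B/C$ in place of $B$. The proof above shows that the stated value $D=B/(AC)$ is nevertheless valid.

Third, the exponential tail yields a bound in expectation.

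\begin{corollary}
Let {\bf A1}--{\bf A3} hold, and let each comparison set be uniformly distributed over the sets of cardinality $k$. Then, for every $m\ge1$,
\[
\E\big[\mse(\widehat\theta,\theta^\star)\big]\le\frac{32(3+\log(D))}{AC}\left(1-\frac1n\right)^2\gamma_{F,k}\,\frac nm .
\]
\end{corollary}

\begin{proof}
By symmetry, $L$ is a multiple of $\Pi_N$. So \eqref{eq:trace} holds with equality for $\sigma_{F,K}=1/\gamma_{F,k}$, and $\lambda_2(L)=n/((n-1)\gamma_{F,k})$. Integrating \eqref{eq:main} over $\delta\in(0,1)$ bounds the expectation by the same expression with $\log(1/\delta)$ replaced by $1$, which is at most $n-1$.
\end{proof}

Up to the leading factor, this is the Cram\'er--Rao lower bound for unbiased estimators given by \citet[Corollary~15]{VY17}. Their upper bound for the same design (Corollary~12) has an additional factor $\log(n)+2$.

We have treated only their general upper bound. Their paper also has separate bounds, with their own constants, for pair comparisons and for the Luce model, as well as results on rank breaking and classification. We do not revisit these.

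\section{Conclusion}
\label{sec:conc}

The mean squared error bound for Thurstone choice models follows from the concavity of the log-likelihood and two inequalities for a single observation. No concentration of vectors or matrices is needed. The bound obtained in this way has no logarithmic factor and holds for any number of observations.

\appendix

\section{Proof of Lemma~\ref{lem:key}}
\label{sec:proof-key}

Let $\mu$ be the uniform distribution on the compact convex set $\calB=\{x\in\calX:\|x\|\le r\}$, that is, normalized Lebesgue measure in its affine hull. Put $\epsilon=\alpha/(8\alpha+\beta)<1/8$, and define
\[
U=\int_{\calB}e^{g(x)/2+\alpha\|x\|^2}\,d\mu(x)
\quad\hbox{and}\quad
V=\int_{\calB}e^{-\epsilon g(x)/2}\,d\mu(x).
\]
The first hypothesis gives $\E[U]\le1$. The second, with Jensen's inequality for the concave function $u\mapsto u^{\epsilon/2}$, gives $\E[V]\le e^{\epsilon\beta r^2/2}$.

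Let $\mathcal{E}$ be the event in the lemma, and suppose that it occurs. Since $g$ is concave and $g(0)=0$, rescaling the point in question gives $v\in\calB$ with $\|v\|=r$ and $g(v)\ge0$. The map $T(x)=(1-\epsilon)v+\epsilon x$ sends $\calB$ into itself and multiplies volumes by $\epsilon^{\dim\calB}\ge\epsilon^d$. For $x\in\calB$, concavity and the triangle inequality give
\[
g(T(x))\ge\epsilon g(x)
\quad\hbox{and}\quad
\|T(x)\|^2\ge(1-2\epsilon)^2r^2\ge(1-4\epsilon)r^2 .
\]
Restricting the integral $U$ to $T(\calB)$ and changing variables, we find that on $\mathcal{E}$,
\[
UV\ \ge\ \epsilon^de^{\alpha(1-4\epsilon)r^2}\int_{\calB}e^{\epsilon g/2}\,d\mu\int_{\calB}e^{-\epsilon g/2}\,d\mu\ \ge\ \epsilon^de^{\alpha(1-4\epsilon)r^2},
\]
where the last step is Cauchy--Schwarz. By Cauchy--Schwarz once more,
\[
\Pr[\mathcal{E}]^2\,\epsilon^de^{\alpha(1-4\epsilon)r^2}\le\Big(\E\big[\sqrt{UV}\big]\Big)^2\le\E[U]\,\E[V]\le e^{\epsilon\beta r^2/2}.
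\]
Our choice of $\epsilon$ makes $4\epsilon\alpha+\epsilon\beta/2=\alpha/2$. Hence $\Pr[\mathcal{E}]^2\le\epsilon^{-d}e^{-\alpha r^2/2}$, which is the claim. \qed

\end{document}
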